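# A Stein–Rosenberg Theorem for Multi-Step Gradient Methods on Bilinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating gradient updates are widely believed to outperform simultaneous ones in min-max optimization, but on bilinear games this has been proved only for particular algorithms. We compare the two orders over all constant-coefficient methods with finite memory and one gradient per player per iteration. Every convergent simultaneous method can be replaced by an alternating one that converges on strictly more games. For every compact set of singular values, we find the optimal exponent of each order exactly. The two exponents obey an identity that does not depend on the game, and outside a degenerate case alternation is faster by a factor between $3/2$ and $2$. When only the extreme singular values are known, explicit methods attain the optima, which are about $1-1/(2\kappa)$ and $1-1/\kappa$ for condition number $\kappa$.

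## 1 Introduction

Generative adversarial networks and adversarial training both lead to problems of the form $\min_x\max_y f(x,y)$. A gradient method can move the two players at once (*Jacobi*, J) or in turn (*Gauss–Seidel*, GS). For linear systems, two classical results compare these orders. Stein and Rosenberg (1948) proved that GS is strictly faster under a sign condition. Young (1954) proved the exact relation $r_{\rm GS}=r_{\rm J}^2$ between the spectral radii for consistently ordered matrices.

Zhang and Yu (2020) sought an analogue for the bilinear game $f(x,y)=x^\top Ey$. They proved that the Jacobi convergence region lies inside the GS region for optimistic gradient descent (OGD), for momentum and, under a step size restriction, for extra-gradient (EG). They also optimized the rates of EG and of special cases of OGD and momentum. These rates are all $1-\Theta(\kappa^{-2})$, where $\kappa=\sigma_1/\sigma_n$ is the ratio of the extreme singular values of $E$.

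Later comparisons also treat individual algorithms. Zhang et al. (2022) and Lee et al. (2024) separate the two orders for gradient descent-ascent on strongly-convex-strongly-concave problems, and the bilinear rate in Lee et al. is again $1-\Theta(\kappa^{-2})$. Faster rates are known with two gradient calls per iteration (Azizian et al., 2020), restarts (Li et al., 2023) or varying step sizes (Shugart and Altschuler, 2025). These results do not say whether a simultaneous method can close the gap to alternation through more memory and better constant coefficients. We therefore ask:

- Can every Jacobi method be strictly improved by a GS method?
- What is the best exponent of each order, over all memory lengths and coefficients?
- Is there an exact relation like Young's?

**Contributions.** We answer all three questions for constant-coefficient methods with one gradient per player per iteration. In §3 we prove a Stein–Rosenberg theorem for the whole class. It retunes the coefficients, and we show that this is unavoidable. In §4 we prove our main result, which gives both optimal exponents for an arbitrary spectrum and yields

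$$r_{\rm GS}^2=r_{\rm J}\Big(\sqrt{1-r_{\rm J}^2+r_{\rm J}^4}-1+r_{\rm J}^2\Big).$$

Table 1 covers the case where only $\sigma_1$ and $\sigma_n$ are known. There the GS optimum equals the known optimal rate per gradient call. The Jacobi optimum is strictly worse, and smooth nonlinear stationary rules cannot improve it.

*Table 1: Optimal exponents per iteration, for large $\kappa$.*

| Family optimized over | Order | Calls | Exponent | Source |
|---|---|---|---|---|
| EG | J, GS | 2 | $1-2/\kappa^2$ | Zhang and Yu |
| Original OGD | J | 1 | $1-1/(6\kappa^2)$ | Zhang and Yu |
| Momenta $(-1/2,0)$ | GS | 1 | $1-2/(9\kappa^2)$ | Zhang and Yu |
| One-sided OGD | GS | 1 | $1-1/\kappa^2$ | Zhang and Yu |
| **All multi-step methods** | J | 1 | $1-1/(2\kappa)$ | Theorems 4.1, 4.3 |
| **All multi-step methods** | GS | 1 | $1-1/\kappa$ | Theorems 4.1, 4.2 |

## 2 Preliminaries

Throughout, $f(x,y)=x^\top Ey$ with $E\in\mathbb R^{n\times n}$ invertible, so the origin is the unique saddle point. We write $\mathbb D$ for the open unit disk and $\hat{\mathbb C}$ for the Riemann sphere.

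**Multi-step methods.** A *Jacobi $k$-step method* is

$$
\begin{aligned}
x^{(t)}&=\sum_{i=1}^k a_{1i}\,x^{(t-i)}-\sum_{i=1}^k b_{1i}\,\nabla_xf(x^{(t-i)},y^{(t-i)}),\\
y^{(t)}&=\sum_{i=1}^k a_{2i}\,y^{(t-i)}+\sum_{i=1}^k b_{2i}\,\nabla_yf(x^{(t-i)},y^{(t-i)}).
\end{aligned}\tag{2.1}
$$

The coefficients are real. We require only $\sum_i a_{1i}=\sum_i a_{2i}=1$, so that a saddle point is fixed wherever it lies. A *GS $k$-step method* has $x^{(t-i+1)}$ in place of $x^{(t-i)}$ in the second line.

This class contains the generalized gradient descent, OGD and momentum methods of Zhang and Yu. Anagnostides and Penna (2020) studied its symmetric Jacobi members and reduced their convergence to the stability of a polynomial. EG makes two calls per iteration and is covered only by Proposition 4.5.

**Characteristic polynomials.** Set $d=2$ for Jacobi and $d=1$ for GS, and define

$$a_j(w)=1-\sum_i a_{ji}w^i,\qquad b_j(w)=\sum_i b_{ji}w^{i-1},\qquad a=a_1a_2,\qquad c=w^db_1b_2 .$$

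Then

$$a(0)=1,\qquad (1-w)^2\mid a,\qquad w^d\mid c. \tag{2.2}$$

For $s\ge0$ put $p_s=a+sc$. Let $r(s)$ be the largest value of $1/|w|$ over the zeros of $p_s$, with $r(s)=0$ if there are none. The *exponent* $r(E)$ is the spectral radius of the linear recursion. The method converges to the saddle point from every initialization iff $r(E)<1$.

**Lemma 2.1.** *We have $r(E)=\max_j r(\sigma_j^2)$, where the $\sigma_j$ are the singular values of $E$. Conversely, any real polynomials $a,c$ of degree at most $k$ that satisfy (2.2) come from a $k$-step method of the corresponding order.*

All proofs are in the appendices.

**Complex-analytic tools.** Conformal maps were used to study multi-step iterations by Niethammer and Varga (1983). Turning robust stability into an interpolation problem is the gain margin technique of Tannenbaum (1980), applied to minimization by Ugrinovskii et al. (2023) and W. Wu et al. (2024). Functions with omitted values play a similar role in simultaneous stabilization (Blondel, 1994). Section 4 builds on these ideas.

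## 3 Convergence regions

By Lemma 2.1, a GS method can reproduce the exponents of any Jacobi method. We show that it can do strictly better, on all games at once.

**Theorem 3.1 (Jacobi vs. Gauss–Seidel).** *Suppose a Jacobi $k$-step method, with exponent $r(E)$, converges on at least one game. For every $\eta\in(0,1)$ there is a GS $4k$-step method whose exponent satisfies*

$$\hat r(E)<\max\{r(E),\eta\}\qquad\text{for every }E\text{ with }r(E)\le1 .$$

*The set of games on which it converges **strictly** contains that of the Jacobi method. If $r(E)>0$ for all $E$, we can achieve $\hat r(E)<r(E)$ whenever $r(E)\le 1$.*

The theorem makes no assumption on step sizes, signs or memory. Unlike the containment results of Zhang and Yu, it changes the coefficients. This is necessary as soon as two of their algorithms are combined.

**Proposition 3.2 (retuning is needed).** *Let $f=xy$. Let $x$ use step size $1$ and momentum $-1/2$, and let $y$ use OGD with gradient weights $5/4$ and $-7/8$. The Jacobi version has exponent $\sqrt3/2$, while the GS version diverges.*

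## 4 Exact optimal exponents

Let $S\subset(0,\infty)$ be a nonempty compact set of squared singular values. It may be the spectrum of a single matrix $E^\top E$, an interval, or a union of clusters. Define

$$r_{\rm J}=\inf_{\text{Jacobi methods}}\ \max_{s\in S}r(s),\qquad r_{\rm GS}=\inf_{\text{GS methods}}\ \max_{s\in S}r(s),$$

with no bound on $k$.

If $S$ has at least three points, the uniformization theorem gives a holomorphic universal covering $\pi:\mathbb D\to\hat{\mathbb C}\setminus S$. It is unique if we require a pole with negative residue at $0$. Let $q(S)\in(0,1)$ be its smallest positive zero, which exists by Appendix C.2.

**Theorem 4.1 (optimal exponents).** *Let $S$ have at least three points, and put $q=q(S)$. Then $r_{\rm GS}=\sqrt q$, and $r_{\rm J}$ is the unique solution in $(0,1)$ of*

$$\frac{r^2}{q}-\frac q{r^2}=2\Big(\frac1r-r\Big). \tag{4.1}$$

*Consequently, for every such $S$,*

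$$r_{\rm GS}^2=r_{\rm J}\Big(\sqrt{1-r_{\rm J}^2+r_{\rm J}^4}-1+r_{\rm J}^2\Big),\qquad r_{\rm J}^2<r_{\rm GS}<r_{\rm J}^{3/2}. \tag{4.2}$$

*The powers $2$ and $3/2$ are sharp. If $S$ has one or two points, then $r_{\rm J}=r_{\rm GS}=0$.*

Thus, on any game with three or more distinct singular values, optimally tuned Jacobi updates asymptotically need between $1.5$ and $2$ times as many iterations as optimally tuned GS updates.

For the rest of this section, let $S=[\sigma_n^2,\sigma_1^2]$ with $\kappa>1$. Then

$$q=\frac{\kappa-1}{\kappa+1},\qquad r_{\rm GS}=1-\frac1\kappa+O(\kappa^{-2}),\qquad r_{\rm J}=1-\frac1{2\kappa}+O(\kappa^{-2}), \tag{4.3}$$

and both infima are attained.

**Theorem 4.2 (GS optimal).** *The two-step method*

$$
\begin{aligned}
x^{(t+1)}&=x^{(t)}+q\,(x^{(t)}-x^{(t-1)})-\sigma_1^{-1}E\big(2y^{(t)}-(1+q)y^{(t-1)}\big),\\
y^{(t+1)}&=y^{(t)}+q\,(y^{(t)}-y^{(t-1)})+\sigma_1^{-1}E^\top\big((1+q)x^{(t+1)}-2q\,x^{(t)}\big)
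\end{aligned}
$$

*has $r(s)=\sqrt q$ for all $s\in S$. With these coefficients fixed, it converges on a game iff every singular value $\sigma$ of that game satisfies*

$$\frac{\sigma^2}{\sigma_1^2}<\frac{4(1+q)^2}{(3+q)(1+3q)} .$$

The momentum here is positive. Without the optimistic terms, Zhang and Yu showed that at least one momentum must be negative.

**Remark.** For $d=1$ and an interval, the polynomial problem (2.2) also arises in tracking a linearly drifting minimizer, where the value $\sqrt q$ is known (A. X. Wu et al., 2025; Van Scoy and Bianchin, 2025). Theorem 4.2 realizes this value by alternating play. To our knowledge, the Jacobi optimum, the treatment of general $S$ and the relation (4.2) are new.

**Theorem 4.3 (Jacobi optimal).** *Put $r=r_{\rm J}$, $v=q/r^2$, $p=(r+v)/(1+rv)$ and $\alpha=2r/\sqrt{\sigma_1^2-\sigma_n^2}$. The Jacobi three-step method with*

$$
\begin{aligned}
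a_1&=(1-w)(1-r^2w)(1+rw/v), & b_1&=\alpha(p-rw),\\
a_2&=(1-w)(1-r^2w)(1+rvw), & b_2&=\alpha(1-prw)
\end{aligned}
$$

*has $r(s)=r_{\rm J}$ for all $s\in S$. Every Jacobi method that attains $r_{\rm J}$ on $S$ has $k\ge3$, and diverges on games with a sufficiently small singular value.*

In contrast, the optimal GS method converges whenever the singular values lie in $(0,\sigma_1]$.

**Beyond linear updates.** A *smooth stationary simultaneous method* has a finite-dimensional state $\xi$ and iterates

$$\xi^{(t+1)}=F\big(\xi^{(t)},\nabla f(G(\xi^{(t)}))\big).$$

We assume that it can rest at any $z\in\mathbb R^{2n}$ where the gradient vanishes. That is, there is a state $e(z)$ with $G(e(z))=z$ and $F(e(z),0)=e(z)$. The maps $F,G,e$ are $C^1$ and may depend on the game only through $n$ and the bounds $\sigma_n,\sigma_1$. This allows matrix coefficients, smooth adaptive step sizes, and sharing of gradients between the players.

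**Theorem 4.4 (nonlinear Jacobi).** *For any such method there is a game $E=\sigma I$ with $\sigma^2\in S$ on which the Jacobian of the iteration at $e(0)$ has spectral radius at least $r_{\rm J}$.*

The GS optimum cannot be improved even by varying the coefficients or the order of the calls. For simultaneous calls the following bound is known (Azizian et al., 2020). Alternation doubles the degree of the residual polynomials, so we work with a determinant instead.

**Proposition 4.5 (arbitrary schedules).** *Suppose a scheme makes $2t$ calls, each to $\nabla_xf$ or to $\nabla_yf$, in any fixed order. Suppose that in every query and in the output, each player's vector is its initial vector plus a fixed linear combination of its own earlier gradients. Then $\|z^{\rm out}\|\ge q^{t/2}\|z^{(0)}\|$ for some game $f=\sigma xy$ with $\sigma^2\in S$ and some initial point $z^{(0)}\neq0$.*

The two-call Jacobi method of Azizian et al. has exponent $q$ and so meets this bound. Hence the strict separation cannot extend to methods with two calls per iteration.

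## 5 Examples

**Intervals.** The table lists the asymptotic number of iterations per decimal digit, $\log 10/\log(1/r)$, rounded. Each column uses one gradient per player per iteration.

| $\kappa$ | GS OGD (Zhang and Yu) | Best Jacobi | Best GS |
|---|---|---|---|
| 10 | 230 | 46 | 23 |
| 100 | 23,000 | 460 | 230 |

**Three singular values.** Let $S=\{s_1>s_2>s_3\}$. The Möbius map taking $(s_3,s_1,s_2)$ to $(0,1,\infty)$ takes $\infty$ to $m_\infty=(s_1-s_2)/(s_1-s_3)$ and $0$ to $m_0=m_\infty s_3/s_2$. The covering is then the elliptic modular function. Its inverse on $(0,1)$ is $iY(m)$, where $Y(m)=K(1-m)/K(m)$ and $K$ is the complete elliptic integral of the first kind with parameter $m$. Theorem 4.1 gives

$$r_{\rm GS}^2=\frac{Y(m_0)-Y(m_\infty)}{Y(m_0)+Y(m_\infty)} .$$

## 6 Conclusions

Among stationary one-gradient methods on bilinear games, no choice of memory or coefficients removes the advantage of alternation. The two orders differ only in how often $w$ divides $c$ in (2.2), and this fixes the size of the advantage for every spectrum. It remains open to find the Jacobi optimum with an odd number $m\ge3$ of calls per iteration, and to obtain a relation like (4.2) for games that are not bilinear.

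## A Proof of Lemma 2.1

With $z=(x,y)$, the recursion is $\sum_{i=0}^kM_iz^{(t-i)}=0$, where

$$M(w)=\sum_iM_iw^i=\begin{bmatrix}a_1(w)I& wb_1(w)E\\-w^{d-1}b_2(w)E^\top&a_2(w)I\end{bmatrix}.$$

Since $\det M_0=1$, the nonzero eigenvalues of the companion matrix are the reciprocals of the zeros of $\det M$. The singular value decomposition of $E$ gives $\det M=\prod_j(a+\sigma_j^2c)$.

For the converse, take $a_1=1-w$, $a_2=a/(1-w)$, $b_1=1$ and $b_2=c/w^d$. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

We dilate the $w$-plane about $w=1$ by a factor $1/(1-\delta)$, which moves the zeros outward. We then restore (2.2) by a correction of size $O(\delta^2)$, chosen so that it does not undo this gain even at multiple zeros.

**Setup.** The number $r(s)$ is the largest modulus of a root of the monic polynomial $\lambda^{2k}p_s(1/\lambda)$, so it is continuous in $s$. Since $p_s(1)=sc(1)$ and the method converges on some game, $c(1)\ne0$. Let $\mathcal K=\{s\ge0:r(s)\le1\}$. For $s\in\mathcal K$,

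$$p_s(w)=\prod_{i=1}^{2k}(1-\lambda_iw),\qquad|\lambda_i|\le1. \tag{B.1}$$

So the coefficients of $a+sc$ are bounded on $\mathcal K$. As $c\not\equiv0$, the set $\mathcal K$ is compact.

**Construction.** Let $m\ge2$ be the order of the zero of $c$ at $0$. The polynomial $W=ac'-a'c$ vanishes there to order exactly $m-1$. Hence

$$g(w)=(1-w)^2w^{1-m}W(w)$$

is a real polynomial of degree at most $4k$, with $g(0)\ne0$ and $g(1)=0$. For small $\delta>0$ put $\varepsilon=c(\delta)/g(\delta)$. Because $m\ge2$, we have $\varepsilon=O(\delta^2)$. Define

$$\ell(u)=\delta+(1-\delta)u,\qquad \hat a=\frac{a\circ\ell}{a(\delta)},\qquad\hat c=\frac{(c-\varepsilon g)\circ\ell}{a(\delta)} .$$

This pair satisfies (2.2) with $d=1$. By Lemma 2.1 it comes from a GS $4k$-step method.

**Locating the zeros.** Take $s\in\mathcal K$ with $s>0$. Let $u$ be a zero of $\hat a+s\hat c$ with $|u|\le1/\eta$. Since $c(1)\neq0$, we have $u\ne1$. Put $w=\ell(u)$, so that $|w|\le1/\eta$ and

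$$p_s(w)=\varepsilon s\,g(w). \tag{B.2}$$

In what follows, the constants $C_i$ and the required smallness of $\delta$ depend only on the Jacobi method and on $\eta$.

By (B.1), $|p_s|\ge4^{-k}$ on the closed disk of radius $1/2$. So (B.2) forces $|w|>1/2$ for small $\delta$. Consequently $\tau=\varepsilon s(1-w)^2w^{1-m}$ satisfies $|\tau|\le C_1\delta^2|1-u|^2$.

Using $W=p_sc'-p_s'c$, we rewrite (B.2) as

$$(1-\tau c'(w))\,p_s(w)=-\tau c(w)\,p_s'(w).$$

For small $\delta$ this gives $|p_s(w)|\le C_2\delta^2|1-u|^2\,|p_s'(w)|$. It follows that $p_s$ has a zero $w_*$ with

$$|w-w_*|\le2kC_2\,\delta^2|1-u|^2. \tag{B.3}$$

Indeed, if $p_s(w)=0$ we take $w_*=w$. Otherwise we use $p_s'(w)/p_s(w)=\sum_i1/(w-w_i)$, a sum over at most $2k$ zeros $w_i$.

**Comparing moduli.** We have the identity

$$|w|^2=\delta+(1-\delta)|u|^2-\delta(1-\delta)|1-u|^2.$$

By (B.3), $|w_*|^2\le|w|^2+C_3\delta^2|1-u|^2$. Choose $\delta$ with $C_3\delta<1-\delta$. Since $u\ne1$ and $|w_*|\ge1$,

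$$|w_*|^2<\delta+(1-\delta)|u|^2\le\delta|w_*|^2+(1-\delta)|u|^2 .$$

Thus $1/|u|<1/|w_*|\le r(s)$. All remaining zeros $u$ have $1/|u|<\eta$. Therefore $\hat r(s)<\max\{r(s),\eta\}$, and Lemma 2.1 gives the claim for every $E$ with $r(E)\le1$.

**Strictness.** By continuity, $s_*=\max\mathcal K>0$ has $r(s_*)=1$. So on $E=\sqrt{s_*}I$ the GS method converges and the Jacobi method does not.

Finally, $r(0)\ge1$. If $r(E)>0$ for all $E$, we may therefore take $\eta=\min_{\mathcal K}r\in(0,1)$. ∎

### B.2 Proof of Proposition 3.2

Here $a=(1-w)^2(1+w/2)$ and $b_1b_2=\frac54-\frac78w$. The Jacobi polynomial is

$$a+w^2b_1b_2=(1-\tfrac12w)(1-w+\tfrac34w^2),$$

so its exponent is $\sqrt3/2$. The GS polynomial $a+wb_1b_2$ equals $1$ at $w=0$ and $-1/8$ at $w=-1$. It therefore has a zero in $(-1,0)$. ∎

## C Proofs in Section 4

### C.1 An extremal problem on the disk

For $q\in(0,1)$, let $r_d\in(0,1)$ solve

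$$r^d/q-q/r^d=d\,(1/r-r). \tag{C.1}$$

On $(0,1)$ the left side increases from $-\infty$ to $1/q-q>0$, and the right side decreases from $+\infty$ to $0$. So $r_d$ exists and is unique. We have $r_1=\sqrt q$, and $r_2$ solves (4.1).

The next lemma is a variant of the classical derivative estimate of Dieudonné (1931).

**Lemma C.1.** *Let $\phi:\mathbb D\to\mathbb D$ be holomorphic with a zero of order at least $d$ at $0$. Suppose $\phi(\rho)=q$ and $\phi'(\rho)=0$ for some $\rho\in(0,1)$. Then $\rho\ge r_d$. For $\rho=r_d$ there is exactly one such function, namely*

$$\phi_d(u)=u^d\,\frac{p-u}{1-pu},\qquad p=\frac{r_d+v}{1+r_dv},\qquad v=\frac q{r_d^{\,d}} .$$

*Proof.* Write $\phi=u^d\psi$. The maximum principle gives $|\psi|\le1$. With $v=q/\rho^d$, the conditions at $\rho$ read $\psi(\rho)=v$ and $\psi'(\rho)=-dv/\rho$. The Schwarz–Pick inequality gives

$$\frac{dv}{\rho}\le\frac{1-v^2}{1-\rho^2},\qquad\text{that is,}\qquad d\Big(\frac1\rho-\rho\Big)\le\frac1v-v .$$

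This is equivalent to $\rho\ge r_d$.

If $\rho=r_d$, then $v<1$ and equality holds. So $\psi$ is an automorphism of $\mathbb D$, and it is determined by its value and derivative at $\rho$. The automorphism $(p-u)/(1-pu)$ has value $v$ and derivative $-(1-v^2)/(1-\rho^2)=-dv/\rho$ there. ∎

### C.2 Proof of Theorem 4.1

Let $\Omega=\hat{\mathbb C}\setminus S$, and assume first that $S$ has at least three points.

**The number $q(S)$.** Uniqueness of the normalized covering gives $\pi(\bar\zeta)=\overline{\pi(\zeta)}$. Let $\Gamma$ be the path from $\infty$ to $0$ along the negative real axis. Its lift starting at $0$ equals its own conjugate, by uniqueness of lifts, so it is real. The lift is injective because $\Gamma$ is, and it starts to the right because the residue is negative. It therefore ends at the smallest positive zero $q$ of $\pi$.

**Lower bound.** Suppose a method has $r(s)\le\rho$ on $S$, where $0<\rho<1$. Then $a+sc\ne0$ for $|w|<1/\rho$ and $s\in S$. In particular, $a$ and $c$ have no common zero in this disk, and $h=-a/c$ maps it into $\Omega$. By (2.2), $h$ has a pole of order at least $d$ at $0$ and a zero of order at least $2$ at $1$.

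Since $\mathbb D$ is simply connected, there is a holomorphic $\phi:\mathbb D\to\mathbb D$ with

$$\pi(\phi(u))=h(u/\rho),\qquad\phi(0)=0 .$$

As $\pi$ is locally injective, $\phi$ vanishes to order at least $d$ at $0$, and $\phi'(\rho)=0$.

The coefficients of $h$ are real. So the path $h|_{[0,1]}$ runs from $\infty$ to $0$ inside one component of $(\mathbb R\cup\{\infty\})\setminus S$. This component is an arc containing $\Gamma$, so the two paths are homotopic in $\Omega$. Their lifts have the same endpoint, which gives $\phi(\rho)=q$. Lemma C.1 now yields $\rho\ge r_d$.

**Upper bound.** Put $H(w)=\pi(\phi_d(r_dw))$. This function is meromorphic on $|w|<1/r_d$, commutes with conjugation and omits $S$. It has a pole of order $d$ at $0$ and a zero of order at least $2$ at $1$.

Fix $1<R<R'<1/r_d$. Let $c$ be the real monic polynomial whose zeros are the poles of $H$ in $|w|<R'$, with multiplicity. Then $A=-Hc$ is holomorphic on that disk and is nonzero at the zeros of $c$. Elsewhere, $A+sc=c\,(s-H)\ne0$ for $s\in S$. By compactness, $|A+sc|$ has a positive lower bound on $\{|w|\le R\}\times S$.

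Let $a=(1-w)^2T$, where $T$ is a Taylor polynomial of $A/(1-w)^2$ at $0$. If its degree is large enough, then $a+sc\neq0$ on the same compact set. After division by $a(0)=A(0)\ne0$, the real pair $(a,c)$ satisfies (2.2). Lemma 2.1 gives a method with $r(s)\le1/R$ on $S$. Letting $R\uparrow1/r_d$ proves $r_{\rm GS}=r_1$ and $r_{\rm J}=r_2$.

**The relation (4.2).** Write $r=r_{\rm J}$ and $v=q/r^2$, so that

$$r_{\rm GS}^2=r^2v,\qquad 1/v-v=2(1/r-r).$$

The positive solution is $v=(\sqrt{1-r^2+r^4}-1+r^2)/r$, which proves the identity. Since $1<2<1/r+r$,

$$1/r-r<1/v-v<1/r^2-r^2 .$$

Hence $r^2<v<r$, which proves the inequalities.

The ratio $\log v/\log r$ tends to $1$ as $r\to0$ and to $2$ as $r\to1$. Intervals realize every $q\in(0,1)$, as shown in Appendix C.3, so both powers are sharp.

**One or two points.** Suppose $S\subseteq\{s_1,s_2\}$ with $s_1>s_2>0$. Define $H$ by

$$\frac{H(w)-s_1}{H(w)-s_2}=(s_1/s_2)^{3w^2-2w^3}.$$

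It is meromorphic on $\mathbb C$, commutes with conjugation and omits $S$. It has a double pole at $0$ and a double zero at $1$. The upper bound argument therefore applies with every $R>1$, for both orders. ∎

### C.3 Proofs of (4.3) and Theorems 4.2 and 4.3

Put $q=(\kappa-1)/(\kappa+1)$ and $\gamma=(\sigma_1+\sigma_n)^2/4$, so that $\sigma_n^2=\gamma(1-q)^2$ and $\sigma_1^2=\gamma(1+q)^2$. The covering is the conformal Joukowski map

$$\pi(\zeta)=\gamma(1+q^2)-\gamma q\,(\zeta+1/\zeta),$$

whose only zero in $\mathbb D$ is $q$. With $r_d=e^{-\theta}$, equation (C.1) becomes

$$d\theta+\operatorname{arsinh}(d\sinh\theta)=\log(1/q)=2/\kappa+O(\kappa^{-3}).$$

So $\theta=1/(d\kappa)+O(\kappa^{-3})$, which proves (4.3).

**The optimal polynomials.** Write $r=r_d$ and $\phi_d(rw)=N/D$, where $N=r^dw^d(p-rw)$ and $D=1-prw$ are coprime. Define the coprime pair

$$a_*=(D-N/q)(D-qN),\qquad c_*=\frac{ND}{\gamma q}.$$

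Then

$$a_*+sc_*=(D-t_+N/q)(D-t_-N/q),\quad t_+t_-=q^2,\quad t_++t_-=1+q^2-s/\gamma. \tag{C.2}$$

For $s\in S$ the sum lies in $[-2q,2q]$, so $|t_\pm|=q$. Every zero of (C.2) then has $|\phi_d(rw)|=1$. As $\phi_d$ is a finite Blaschke product, this means $|w|=1/r$. Thus $r(s)=r_d$ on $S$.

Both factors of $a_*$ have degree $d+1$ and constant term $1$. The first has a double zero at $w=1$ and leading coefficient $r/v$. Since $\phi_d(1/u)=1/\phi_d(u)$, the second has a double zero at $w=1/r^2$. Its leading coefficient is $qr^{d+1}$.

For $d=1$ we have $v=r$ and $p=2r/(1+q)$, and so

$$a_*=(1-w)^2(1-qw)^2,\qquad c_*=\sigma_1^{-2}\,w\,\big(2-(1+q)w\big)\big(1+q-2qw\big).$$

For $d=2$ we obtain

$$a_*=(1-w)^2(1+rw/v)(1-r^2w)^2(1+rvw),\qquad c_*=\alpha^2w^2(p-rw)(1-prw).$$

These are the polynomials of the two stated methods.

**The GS convergence condition.** For $d=1$,

$$D-tN/q=1-\frac{2(q+t)}{1+q}\,w+tw^2 .$$

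By Schur's criterion, a real polynomial $1+\beta_1w+\beta_2w^2$ has no zero in $|w|\le1$ iff $\beta_2<1$ and $|\beta_1|<1+\beta_2$. For real $t$ this becomes $-t_0<t<1$, where $t_0=(1+3q)/(3+q)>q$.

If $0<s<\sigma_n^2$, both $t_\pm$ lie in $(q^2,1)$, so the method converges. If $s>\sigma_1^2$, both are negative and one lies in $(-q,0)$. The other exceeds $-t_0$ iff $t_++t_->-t_0-q^2/t_0$, that is, iff

$$\frac s\gamma<(1+t_0)\Big(1+\frac{q^2}{t_0}\Big)=\frac{4(1+q)^4}{(3+q)(1+3q)} .$$

This is the stated condition. It also holds for every $s\le\sigma_1^2$, because $4(1+q)^2-(3+q)(1+3q)=(1-q)^2>0$.

**Optimal Jacobi methods.** Suppose a Jacobi pair $(a,c)$ attains $r_2$. Apply the lower bound argument with $\rho=r_2$. Uniqueness in Lemma C.1 gives $a/c=a_*/c_*$, so $a_*$ divides $a$. Hence $2k\ge6$.

Moreover, $a$ vanishes at $-v/r$, and $v<r$. Thus $r(0)>1$, and by continuity $r(s)>1$ for all small $s>0$. ∎

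### C.4 Proof of Theorem 4.4

Put $m=2n$. On $E=\sigma I$, the Jacobian at $e(0)$ is $A+\sigma B$, where $A$ and $B$ do not depend on $\sigma$ and $\operatorname{rank}B\le m$. Differentiating $F(e(z),0)=e(z)$ shows that $A$ fixes each vector in the range of $e'(0)$. This range has dimension $m$, because $G\circ e$ is the identity. Choose a basis whose first $m$ vectors span it.

Expand $P(w,\sigma)=\det(I-wA-\sigma wB)$ by columns. A term with $j$ columns from $-\sigma wB$ vanishes if $j>m$. Otherwise it keeps at least $m-j$ of the first $m$ columns of $I-wA$, each of which is divisible by $1-w$. Hence there are polynomials $P_j$ with

$$P(w,\sigma)=\sum_{j=0}^m P_j(w)\,(w\sigma)^j(1-w)^{m-j},\qquad P_0(0)=1 .$$

Suppose the theorem fails. By compactness there is $\rho\in(0,r_{\rm J})$ such that $P(w,\sigma)\ne0$ whenever $|w|<1/\rho$ and $\sigma^2\in S$. Setting $w=1$ gives $P_m(1)\ne0$.

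For $|w|<1/\rho$, let $\nu_1(w),\dots,\nu_m(w)\in\hat{\mathbb C}$ be the roots of $P(w,\cdot)$, counting a drop in degree as roots at $\infty$. Their squares avoid $S$, and $\pi$ is conformal. So we can define

$$\phi(u)=\frac1m\sum_{i=1}^m\pi^{-1}\big(\nu_i(u/\rho)^2\big)\in\mathbb D,\qquad u\in\mathbb D .$$

This function is holomorphic. Indeed, $\mu^mP(w,\sigma_1+1/\mu)$ is a polynomial in $\mu$ whose leading coefficient $P(w,\sigma_1)$ does not vanish. The function $\pi^{-1}((\sigma_1+1/\mu)^2)$ is holomorphic near its roots. By the residue theorem, the sum over those roots is holomorphic in $w$.

For $w\ne0,1$, the numbers $(1-w)/(w\nu_i)$ are the roots of $\sum_jP_j(w)t^{m-j}$. They are bounded near $w=0$ because $P_0(0)\ne0$. They are bounded away from zero near $w=1$ because $P_m(1)\ne0$. Thus $1/\nu_i=O(|w|)$ near $0$, and $\nu_i=O(|1-w|)$ near $1$.

Now $\pi^{-1}(s)=O(1/|s|)$ at $\infty$, and $\pi^{-1}(s)=q+O(|s|)$ at $0$. Hence $\phi(u)=O(|u|^2)$ near $0$, and $\phi(u)=q+O(|u-\rho|^2)$ near $\rho$. Lemma C.1 with $d=2$ gives $\rho\ge r_{\rm J}$, a contradiction. ∎

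### C.5 Proof of Proposition 4.5

On $f=\sigma xy$, list the answers to the calls as a vector $g\in\mathbb R^{2t}$. There are fixed matrices $B,C,L$, with $L$ strictly lower triangular, such that

$$g=\sigma(Bz^{(0)}+Lg),\qquad z^{\rm out}=z^{(0)}+Cg .$$

So $z^{\rm out}=M(\sigma)z^{(0)}$, where $M(\sigma)=I+\sigma C(I-\sigma L)^{-1}B$ is $2\times2$. Since $\det(I-\sigma L)=1$, Sylvester's determinant identity gives

$$\det M(\sigma)=\det(I-\sigma L+\sigma BC),$$

a polynomial of degree at most $2t$.

Replacing $y$ by $-y$ shows that $M(-\sigma)$ is similar to $M(\sigma)$. Hence $\det M(\sigma)=Q(\sigma^2)$, with $\deg Q\le t$ and $Q(0)=1$. Chebyshev's extremal theorem gives $\max_S|Q|\ge2q^t/(1+q^{2t})\ge q^t$ for every such $Q$. The claim follows from $\|M\|^2\ge|\det M|$. ∎
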